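# A SHORT PROOF OF SHAPIRO'S EXPANSIONS IN STOCHASTIC PROGRAMMING UNDER AN INTEGRABLE LIPSCHITZ BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the expansions of Shapiro (1989) for the optimal value and optimal solutions of a sampled stochastic program. As in that article, the integrand may be nonsmooth and the Lagrange multipliers need not be unique. The main assumptions are a smooth expected objective and smooth constraints, the Mangasarian–Fromovitz and second-order sufficient conditions, consistency, and stochastic equicontinuity of the gradient, which we need along only one manifold. The proof rests on a bound for the stochastic remainder in terms of the excess expected cost. One hypothesis has to be corrected: we require an integrable Lipschitz constant in place of uniformly integrable gradients. The original proof also uses this stronger property, and an example shows that the statement with uniform integrability alone is false.

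*AMS subject classifications.* 62F12, 90C15.

*Key words and phrases.* Stochastic programming, $M$-estimators, inequality constraints, critical cone, Lagrange multipliers.

## 1. Introduction

Let $z,z_1,z_2,\dots$ be i.i.d. random elements, let $f(z,v)$ be a real-valued cost depending on $v\in\mathbb R^k$, and put

$$\varphi(v)=E\{f(z,v)\},\qquad \psi_n(v)=n^{-1}\sum_{j=1}^n f(z_j,v).$$

For a set $S\subset\mathbb R^k$ defined by equalities and inequalities, we compare the programs

$$(\mathcal P_0)\quad \min_{v\in S}\varphi(v)\qquad\text{and}\qquad(\mathcal P_n)\quad \min_{v\in S}\psi_n(v).$$

Let $v_0$ and $\bar v_n$ be respective optimal solutions, and write $\vartheta_n=\psi_n(\bar v_n)$ and $\zeta_n=\nabla\psi_n(v_0)-\nabla\varphi(v_0)$. Under regularity conditions, Shapiro (1989, Theorems 3.1–3.3) expressed $\vartheta_n-\psi_n(v_0)$, up to $o_p(n^{-1})$, as the value of a piecewise quadratic program with linear term $\zeta_n$. When that program has a unique solution, this solution gives $\bar v_n-v_0$ up to $o_p(n^{-1/2})$.

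The original proof first locates $\bar v_n$. It uses a uniform law of large numbers for generalized gradients and nonsmooth optimality conditions to replace $(\mathcal P_n)$ by a minimax problem on a smaller feasible set. That set is then approximated by the critical cone. For both the replacement and the approximation, the reader is referred to Shapiro (1988).

Later treatments work under different or stronger hypotheses. King and Rockafellar (1993) use generalized equations for differentiable integrands. Geyer (1994) takes $v_0$ to be an unconstrained local minimizer. Davis, Drusvyatskiy and Jiang (2023) assume a smooth solution map, and Brunel (2025) assumes convexity. The closest alternative proof is that of Shapiro, Dentcheva and Ruszczyński (2009, Section 5.1.3). It combines a second-order delta theorem with the sensitivity theory of Bonnans and Shapiro (2000), and it assumes a functional central limit theorem in a space of Lipschitz functions.

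Our proof compares function values only. Define the remainder $r_n$ by

$$\psi_n(v)-\psi_n(v_0)=\varphi(v)-\varphi(v_0)+(v-v_0)'\zeta_n+r_n(v).\tag{1.1}$$

Under the conditions of Section 2 we show that, uniformly over feasible $v$ in any shrinking neighbourhood of $v_0$,

$$|r_n(v)|\le o_p(1)\,\{n^{-1}+\varphi(v)-\varphi(v_0)\}.\tag{1.2}$$

The reason is that equicontinuity controls $r_n$ on a certain manifold, and the distance from a feasible point to that manifold is at most a constant times its excess cost. Given (1.2), Taylor's formula and linear programming duality finish the proof. No optimality conditions for $(\mathcal P_n)$, generalized gradients, reduced feasible set or functional limit theorem are needed.

Several ingredients are known. Lemma 3.1 is essentially the formula for the second epi-derivative in Rockafellar (1988), and we prove it by the classical method of parabolic curves [Ben-Tal (1980)]. Obtaining a rate and then rescaling is standard [Chernoff (1954), Pollard (1985), Geyer (1994)]. Linear growth away from an active manifold is central to Lewis (2002), and a related separation of scales appears in Brunel (2025). Comparing fluctuations with excess risk is common in learning theory [Koltchinskii (2006)]. Our contribution is to derive (1.2) from a single Lagrange multiplier and to show that it makes the reduction of $(\mathcal P_n)$ unnecessary.

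Section 2 gives the conditions, and Section 3 the theorems and their proof. The conditions are Shapiro's or weaker, except that we assume an integrable Lipschitz constant. Section 4 shows that the original proof uses this property too, and that the theorems as printed fail without it.

## 2. Regularity conditions and preliminary results

Throughout, $v_0$ minimizes $\varphi$ over $S$, $\mathcal N$ is an open ball centred at $v_0$, and $f(\cdot,v)$ is integrable for $v\in S\cup\mathcal N$. Derivatives are taken in $v$, and a prime denotes transposition.

**Assumption A.**

(i) For almost every $z$, the function $f(z,\cdot)$ has a finite Lipschitz constant $K(z)$ on $\mathcal N$.

(ii) For each $v\in\mathcal N$, almost surely $f(z,\cdot)$ is continuously differentiable at $v$. That is, $\nabla f(z,v)$ exists and is the limit of $\nabla f(z,u)$ as $u\to v$ through points of differentiability.

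(iii) $E\{K(z)\}<\infty$.

**Assumption B.**

(i) For finite index sets $I$ and $J$ and functions $g_i$ vanishing at $v_0$,
$$S\cap\mathcal N=\{v\in\mathcal N: g_i(v)=0,\ i\in I;\ g_i(v)\le0,\ i\in J\}.$$

(ii) The functions $\varphi$ and $g_i$ are of class $C^2$ on $\mathcal N$.

(iii) (Mangasarian–Fromovitz condition.) The vectors $\nabla g_i(v_0)$, $i\in I$, are linearly independent, and some vector $d$ orthogonal to them satisfies $d'\nabla g_i(v_0)<0$ for all $i\in J$.

Let $l(v,\lambda)=\varphi(v)+\sum_{i\in I\cup J}\lambda_ig_i(v)$. By the Kuhn–Tucker theorem and B(iii), the set

$$\Lambda_0=\{\lambda:\nabla l(v_0,\lambda)=0;\ \lambda_i\ge0,\ i\in J\}$$

is a nonempty bounded polyhedron [Gauvin (1977)]. Define

$$q(w)=\max_{\lambda\in\Lambda_0}w'\nabla^2l(v_0,\lambda)w,$$

$$C=\{w: w'\nabla g_i(v_0)=0,\ i\in I;\ w'\nabla g_i(v_0)\le0,\ i\in J;\ w'\nabla\varphi(v_0)\le0\}.$$

The last part of Assumption B is the second-order sufficient condition.

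(iv) $q(w)>0$ for all nonzero $w\in C$.

**Assumption C.** There is an extreme point $\mu$ of $\Lambda_0$ such that, with

$$\Gamma_+=I\cup\{i\in J:\mu_i>0\},\qquad S_+=\{v\in\mathcal N:g_i(v)=0,\ i\in\Gamma_+\},$$

we have

$$\beta_n:=\sup_{v\in S_+}\frac{\|\nabla r_n(v)\|}{n^{-1/2}+\|v-v_0\|}\to0\quad\text{in probability}.$$

Here $\nabla r_n(v)=\nabla\psi_n(v)-\nabla\varphi(v)-\zeta_n$. Suprema involving gradients are over the points where these exist, and outer probability may be used if such a supremum is not measurable.

**Assumption D.** $E\{\|\nabla f(z,v_0)\|^2\}<\infty$.

In the numbering of Shapiro (1989), A(i) and A(ii) are A.4 and A.5, B is B.1–B.5, and D is unchanged. Assumption C is C.1 for one extreme point instead of all. Assumption A(iii) replaces A.6. Of A.1–A.3 we need only what is stated at the start of this section.

By a translation and the subtraction of a constant from $f$, **we assume in all proofs that $v_0=0$ and $\varphi(0)=0$**. The letter $c$ denotes a nonrandom constant, independent of $n$ and $v$, whose value may change. We use the following standard form of Rademacher's theorem.

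(R) *A Lipschitz function on an open ball is differentiable almost everywhere, and its least Lipschitz constant is the essential supremum of the norm of its gradient.*

**Proposition 2.1.** *Under Assumptions A and B:*

(a) $E\{\nabla f(z,v_0)\}=\nabla\varphi(v_0)$.

(b) *For positive constants $\delta_n\to0$, the least Lipschitz constant $\alpha_n$ of $r_n$ on $\{\|v-v_0\|<\delta_n\}$ tends to $0$ in probability.*

*Proof.* Difference quotients of $f(z,\cdot)$ are bounded by $K(z)$, so (a) follows by dominated convergence.

Put $F(z,v)=f(z,v)-f(z,0)-v'\nabla f(z,0)$, and let $\rho_n(z)$ be its least Lipschitz constant on $\{\|v\|<\delta_n\}$. For large $n$ we have $\rho_n\le2K$, and $\rho_n\to0$ almost surely by A(ii) and (R). By (a),
$$r_n(v)=n^{-1}\sum_{j=1}^nF(z_j,v)-E\{F(z,v)\}.$$
Hence $E\alpha_n\le2E\rho_n\to0$. $\square$

**Proposition 2.2.** *Let Assumption B hold, and let $\Gamma\subset I\cup J$ be such that the vectors $\nabla g_i(v_0)$, $i\in\Gamma$, are linearly independent. Then near $v_0$ there is a $C^1$ map $\pi_\Gamma$ with bounded derivative such that*

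$$g_i(\pi_\Gamma(v))=0\quad(i\in\Gamma),\qquad\|v-\pi_\Gamma(v)\|\le c\sum_{i\in\Gamma}|g_i(v)|.$$

*Proof.* Choose a linear map $L$ so that $G(v)=((g_i(v))_{i\in\Gamma},Lv)$ has an invertible derivative at $0$. Near $0$, $G$ has a $C^1$ inverse with bounded derivative. Take $\pi_\Gamma(v)=G^{-1}(0,Lv)$. $\square$

The proposition applies to $\Gamma=I$ by B(iii). It also applies to $\Gamma=\Gamma_+$. Indeed, a nontrivial relation $\sum_{i\in\Gamma_+}a_i\nabla g_i(v_0)=0$ would give $\mu\pm ta\in\Lambda_0$ for small $t$, which is impossible for an extreme point.

## 3. Asymptotic results

Consider the program

$$V(y)=\min_{w\in C}\{w'y+\tfrac12q(w)\}.\tag{3.1}$$

By B(iv), $q(w)\ge\gamma\|w\|^2$ on $C$ for some $\gamma>0$, so the minimization may be restricted to $\|w\|\le2\|y\|/\gamma$. For bounded $y$ we are therefore minimizing a jointly continuous function over a fixed compact set. Hence the minimum is attained and $V$ is continuous. If the minimizer $\bar w(y)$ is unique for every $y$, it is continuous too. Homogeneity gives $V(ty)=t^2V(y)$ and $\bar w(ty)=t\bar w(y)$ for $t>0$.

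**Theorem 3.1.** *Let Assumptions A–D hold, and let $\bar v_n$ be a measurable optimal solution of $(\mathcal P_n)$ that tends to $v_0$ in probability. Then*

$$\vartheta_n=\psi_n(v_0)+\min_{w\in C}\{w'\zeta_n+\tfrac12q(w)\}+o_p(n^{-1}).$$

**Theorem 3.2.** *If, in addition, (3.1) has a unique minimizer $\bar w(y)$ for every $y$, then*

$$\bar v_n=v_0+\bar w(\zeta_n)+o_p(n^{-1/2}).$$

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, $n^{1/2}(\bar v_n-v_0)$ converges in distribution to $\bar w(Y)$, where $Y\sim N(0,\Psi)$ and $\Psi$ is the covariance matrix of $\nabla f(z,v_0)$.*

The proof uses two lemmas. The first is deterministic, and the second is (1.2).

**Lemma 3.1.** *Let Assumption B hold, with $v_0=0$ and $\varphi(0)=0$.*

(a) *Suppose that $0<t_n\to0$, $v_n\in S$, $v_n/t_n\to w$, and $\varphi(v_n)/t_n^2$ is bounded above. Then $w\in C$ and $\liminf\varphi(v_n)/t_n^2\ge\frac12q(w)$.*

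(b) *There is $\kappa>0$ such that $\varphi(v)\ge\kappa\|v\|^2$ for all $v\in S$ near $0$.*

(c) *For $w\in C$ and $\varepsilon>0$ there are points $v(t)=tw+O(t^2)$ in $S$ such that $\varphi(v(t))/t^2\le\frac12q(w)+\varepsilon$ for all small $t>0$.*

*Proof.* (a) Taking limits of $g_i(v_n)/t_n$ and $\varphi(v_n)/t_n$ shows that $w\in C$. For $\lambda\in\Lambda_0$, the function $l(\cdot,\lambda)$ and its gradient vanish at $0$, so

$$\varphi(v_n)/t_n^2\ge l(v_n,\lambda)/t_n^2\to\tfrac12w'\nabla^2l(0,\lambda)w.$$

Now maximize over $\lambda$.

(b) Otherwise there are nonzero $v_n\to0$ in $S$ with $\varphi(v_n)<\|v_n\|^2/n$. Applying (a) along a subsequence, with $t_n=\|v_n\|$, gives a unit vector $w\in C$ with $q(w)\le0$. This contradicts B(iv).

(c) For $h=\varphi$ or $h=g_i$, put $T_h(u)=u'\nabla h(0)+w'\nabla^2h(0)w$. Along any curve $v(t)=tw+\frac12t^2u+o(t^2)$,

$$h(v(t))=t\,w'\nabla h(0)+\tfrac12t^2T_h(u)+o(t^2).\tag{3.2}$$

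Consider the linear program

$$\text{minimize }T_\varphi(u)\quad\text{subject to }T_{g_i}(u)=0,\ i\in I;\quad T_{g_i}(u)\le0,\ i\in J.$$

Its dual is the maximization that defines $q(w)$, so it has a solution with value $q(w)$. Adding a small positive multiple of $d$ to this solution gives a feasible $u$ with $T_\varphi(u)\le q(w)+\varepsilon$ and $T_{g_i}(u)<0$ for all $i\in J$.

Let $p(t)=tw+\frac12t^2u$. By (3.2), $g_i(p(t))=o(t^2)$ for $i\in I$. Hence $v(t)=\pi_I(p(t))$ equals $p(t)+o(t^2)$ and satisfies the equality constraints. Since $w\in C$, (3.2) now gives the inequality constraints and the bound on $\varphi(v(t))$ for small $t>0$. $\square$

**Lemma 3.2.** *Let Assumptions A–C hold, with $v_0=0$ and $\varphi(0)=0$, and let $0<\delta_n\to0$. There are $\eta_n\to0$ in probability such that, for all large $n$, almost surely*

$$|r_n(v)|\le\eta_n\{n^{-1}+\varphi(v)\}\quad\text{for all }v\in S\text{ with }\|v\|<\delta_n.$$

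*Proof.* Write $\pi=\pi_{\Gamma_+}$. It maps a fixed small ball about $0$ into $S_+$, and $\|\pi(v)\|\le c\|v\|$ there.

For each $v$ in this ball, $r_n$ is almost surely differentiable at $\pi(v)$, by A(ii). By Fubini's theorem, almost surely this holds for Lebesgue-almost every $v$. (The set in question is jointly measurable, since differentiability of a continuous function can be tested on rational increments.) At such $v$, Assumption C and the chain rule give $\|\nabla(r_n\circ\pi)(v)\|\le c\beta_n(n^{-1/2}+\|v\|)$. As $r_n\circ\pi$ is Lipschitz and vanishes at $0$, (R) yields, for every $v$ in the ball,

$$|r_n(\pi(v))|\le c\beta_n(n^{-1/2}+\|v\|)\|v\|\le c\beta_n(n^{-1}+\|v\|^2).\tag{3.3}$$

If $v\in S$, then Proposition 2.2 and $l(v,\mu)=O(\|v\|^2)$ give

$$\|v-\pi(v)\|\le c\sum_{i\in J}\mu_i|g_i(v)|=c\{\varphi(v)-l(v,\mu)\}\le c\{\varphi(v)+\|v\|^2\}.\tag{3.4}$$

By Lemma 3.1(b), we may replace $\|v\|^2$ by $c\varphi(v)$ in both bounds. Take $\alpha_n$ from Proposition 2.1(b) for a radius $c\delta_n$ large enough to cover both $v$ and $\pi(v)$. Then

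$$|r_n(v)|\le|r_n(\pi(v))|+\alpha_n\|v-\pi(v)\|\le c(\alpha_n+\beta_n)\{n^{-1}+\varphi(v)\}.\qquad\square$$

*Proof of Theorems 3.1–3.3.* Put

$$y_n=n^{1/2}\zeta_n,\qquad u_n=n^{1/2}\bar v_n,\qquad\Delta_n(v)=n\{\psi_n(v)-\psi_n(0)\}.$$

By Proposition 2.1(a), Assumption D and the central limit theorem, $y_n\to Y$ in distribution.

Choose constants $\delta_n\to0$ so slowly that $n^{1/2}\delta_n\to\infty$ and $P(\|\bar v_n\|<\delta_n)\to1$. By (1.1) and Lemma 3.2, there are constants $\varepsilon_n\to0$ such that, with probability tending to $1$,

$$|\Delta_n(v)-n\varphi(v)-n^{1/2}v'y_n|\le\varepsilon_n\{1+n\varphi(v)\}\quad\text{for all }v\in S,\ \|v\|<\delta_n.\tag{3.5}$$

Let $e_n=|\Delta_n(\bar v_n)-V(y_n)|$, and for Theorem 3.2 add the term $\|u_n-\bar w(y_n)\|$. By homogeneity, Theorems 3.1 and 3.2 say that $e_n\to0$ in probability.

Suppose instead that $P(e_n>a)>a$ for some $a>0$ and infinitely many $n$. Choose $R$ with $P(\|y_n\|>R)<a/2$ for all $n$. For infinitely many $n$ we can then fix a sample of size $n$ for which $e_n>a$, $\|y_n\|\le R$, $\|\bar v_n\|<\delta_n$ and (3.5) all hold. The rest of the argument concerns this nonrandom sequence.

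Put $s_n=n\varphi(\bar v_n)$, so that $s_n\ge\kappa\|u_n\|^2$ by Lemma 3.1(b). Since $\Delta_n(\bar v_n)\le\Delta_n(0)=0$, (3.5) gives

$$(1-\varepsilon_n)s_n\le R(s_n/\kappa)^{1/2}+\varepsilon_n.$$

Thus $s_n$ and $u_n$ are bounded. Pass to a subsequence along which $u_n\to u$ and $y_n\to y$. By Lemma 3.1(a) with $t_n=n^{-1/2}$, and by (3.5), we have $u\in C$ and

$$\liminf\Delta_n(\bar v_n)\ge u'y+\tfrac12q(u)\ge V(y).$$

For the reverse inequality, let $w$ attain $V(y)$, let $\varepsilon>0$, and take $v(t)$ from Lemma 3.1(c). Since $n^{1/2}\delta_n\to\infty$, (3.5) applies to $v(n^{-1/2})$ for large $n$. Therefore

$$\limsup\Delta_n(\bar v_n)\le\limsup\Delta_n(v(n^{-1/2}))\le V(y)+\varepsilon.$$

As $\varepsilon$ is arbitrary, $\Delta_n(\bar v_n)\to V(y)$ and $u$ attains $V(y)$. Under uniqueness, $u=\bar w(y)$. Continuity of $V$ and $\bar w$ now gives $e_n\to0$, a contradiction.

This proves Theorems 3.1 and 3.2. Theorem 3.3 follows from $u_n=\bar w(y_n)+o_p(1)$ and the continuous mapping theorem. $\square$

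## 4. Discussion and an example

This section concerns Assumption A(iii) and is not needed for the proof above.

In its place, Assumption A.6 of Shapiro (1989) asks that the family $\{\nabla f(z,v):v\in\mathcal N\}$ be uniformly integrable. The proof of Proposition 2.2 in that article infers that

$$E\Big\{\sup_{u\in\mathcal W}\|\nabla f(z,u)-\nabla f(z,v)\|\Big\}\to0$$

as the neighbourhood $\mathcal W$ shrinks to $v$. Taken at $v=v_0$, this implies A(iii) on a small ball, by (R). So A(iii) is already used in the original argument. It does not follow from uniform integrability, and the next example shows that no other argument can avoid this difficulty. Random perturbations on disjoint intervals are also used by Tian and Royset (2025) to disprove uniform laws for subdifferentials.

**Example 4.1.** *All the printed hypotheses of Theorems 3.1–3.3 of Shapiro (1989) can hold while all three conclusions fail.*

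Let $S=[0,1]$, described near $0$ by $g(v)=-v\le0$. Let $b:\mathbb R\to[0,1]$ be smooth, with support in $(1,2)$ and $b(3/2)=1$. For $m\ge1$ put

$$n_m=16^{2^m},\qquad Z_m=\{(j,\sigma):j\in\mathbb Z,\ 2^{m-1}<j\le2^m,\ \sigma=\pm1\}.$$

Give each of the $2^m$ points of $Z_m$ probability $2^{-m}/n_m$, and give the remaining probability to one further point $*$. Define $f(*,v)=v$ and

$$f((j,\sigma),v)=v+3\sigma n_m2^{-j}b(2^jv),\qquad(j,\sigma)\in Z_m.$$

The perturbations for different $j$ have disjoint supports.

We first check the hypotheses. Every $f(z,\cdot)$ is smooth and Lipschitz, and $\nabla f(z,0)=1$. By symmetry $\varphi(v)=v$, so $v_0=0$ is the unique optimal solution. Also $\Lambda_0=\{1\}$ and $C=S_+=\{0\}$. Hence A(i), A(ii), B, C and D hold, and $V$ and $\bar w$ vanish identically. Next,

$$E\Big\{\sup_v|f(z,v)-v|\Big\}\le3\sum_m2^{-2^{m-1}}<\infty.$$

Thus $f$ has an integrable envelope on $S$, which gives Shapiro's A.2. For continuous integrands with such an envelope on a compact set, $\psi_n\to\varphi$ uniformly almost surely [Jennrich (1969), Theorem 2]. So the smallest minimizer $\bar v_n$ is consistent.

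To check A.6, let $M=\max|\nabla b|$ and fix $v$. The variable $X_v=|\nabla f(z,v)-1|$ vanishes outside two points of a single block $Z_m$, where it is at most $3Mn_m$. Hence $E\{X_v1(X_v\ge x)\}$ is zero if $3Mn_m<x$, and is at most $6M2^{-m}$ otherwise. It therefore tends to $0$ uniformly in $v$ as $x\to\infty$.

The theorems would now give $\vartheta_n=o_p(n^{-1})$ and $\bar v_n=o_p(n^{-1/2})$. Take $n=n_m$, and consider the event that exactly one observation lies in $\bigcup_{i\ge m}Z_i$ and that it has the form $(j,-1)\in Z_m$. Since $n_{i+1}=n_i^2$, its probability is

$$\tfrac12\Big(1-\sum_{i\ge m}n_i^{-1}\Big)^{n_m-1}\to\frac1{2e}.$$

On this event $\psi_n(v)=v$ for $0\le v\le2^{-2^m}=n^{-1/4}$, while

$$\psi_n(\tfrac32\,2^{-j})=-\tfrac32\,2^{-j}\le-n^{-1/4}.$$

Thus $\vartheta_n\le-n^{-1/4}$ and $\bar v_n\ge n^{-1/4}$, and all three conclusions fail. $\square$

The example depends on a positive multiplier and on the failure of uniform convergence of the gradients. If either feature is absent, our proof works under the printed assumption.

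**Proposition 4.1.** *Theorems 3.1–3.3 remain true with A(iii) replaced by uniform integrability of $\{\nabla f(z,v):v\in\mathcal N\}$, provided that one of the following holds:*

(i) *$\sup_{\|v-v_0\|<\delta_n}\|\nabla\psi_n(v)-\nabla\varphi(v)\|\to0$ in probability whenever $0<\delta_n\to0$;*

(ii) *$\mu_i=0$ for all $i\in J$.*

*Proof.* Assumption A(iii) entered only through Proposition 2.1. By A(ii) and uniform integrability, $v\mapsto E\{\nabla f(z,v)\}$ is continuous on $\mathcal N$. By A(i), A(ii) and Fubini's theorem, for every $w$ and small $t>0$,

$$\varphi(tw)/t=\int_0^1w'E\{\nabla f(z,stw)\}\,ds.$$

Letting $t\to0$ gives Proposition 2.1(a). In case (i), Proposition 2.1(b) follows from (R). In case (ii) it is not needed, because $\pi(v)=v$ for feasible $v$ by the first inequality in (3.4). $\square$

Condition (i) follows from the conclusion of Shapiro's Proposition 2.2. It also holds if the supremum in Assumption C can be taken over all of $\mathcal N$. Condition (ii) holds when $\nabla\varphi(v_0)=0$, since B(iii) then forces $\Lambda_0=\{0\}$. This is the situation in the maximum likelihood and robust regression examples of Shapiro (1989), so the correction does not affect them.

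## References

BEN-TAL, A. (1980). Second-order and related extremality conditions in nonlinear programming. *J. Optim. Theory Appl.* **31** 143–165.

BONNANS, J. F. and SHAPIRO, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

BRUNEL, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

DAVIS, D., DRUSVYATSKIY, D. and JIANG, L. (2023). Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.

GAUVIN, J. (1977). A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Math. Programming* **12** 136–138.

GEYER, C. J. (1994). On the asymptotics of constrained $M$-estimation. *Ann. Statist.* **22** 1993–2010.

JENNRICH, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40** 633–643.

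KING, A. J. and ROCKAFELLAR, R. T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.* **18** 148–162.

KOLTCHINSKII, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2593–2656.

LEWIS, A. S. (2002). Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* **13** 702–725.

POLLARD, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1** 295–313.

ROCKAFELLAR, R. T. (1988). First- and second-order epi-differentiability in nonlinear programming. *Trans. Amer. Math. Soc.* **307** 75–108.

SHAPIRO, A. (1988). Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. *SIAM J. Control Optim.* **26** 628–645.

SHAPIRO, A. (1989). Asymptotic properties of statistical estimators in stochastic programming. *Ann. Statist.* **17** 841–858.

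SHAPIRO, A., DENTCHEVA, D. and RUSZCZYŃSKI, A. (2009). *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia.

TIAN, L. and ROYSET, J. O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
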